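# Stability in $p=1$ or $p=\infty$, state by state: structure and counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuously differentiable system $\dot x=-x+\phi(x)$ on $\mathbb R^n$ is globally exponentially stable if, at each state, the Jacobian of $\phi$ has norm at most $\theta<1/3$ in one of two fixed norms. The choice of norm may depend on the state, and the number $1/3$ depends on neither the norms nor the dimension. For the $1$- and $\infty$-norms this is a Gershgorin test that may use rows at some states and columns at others. The result follows from a structure theorem: about any base point, $\phi$ enlarges a nested family of Minkowski sums of the two balls by a factor of at most $3\theta$. The constant $3$ in that theorem is optimal. Examples in sufficiently high dimension show that none of the hypotheses can be dropped. A smooth system that is strictly row or column dominant at every state can have a periodic orbit. With any three distinct $p$-norms, or with two and a piecewise affine $\phi$, periodic orbits occur for every $\theta>0$.

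## I. Introduction

Gershgorin's discs give two inexpensive tests for the global stability of $\dot x=f(x)$. If the row discs of $Df(x)$ stay uniformly inside the left half-plane, the system contracts in the $\infty$-norm. If the column discs do, it contracts in the $1$-norm [1], [2]. Kuang and Lin [3] start from these tests. They show that a Lipschitz field is weakly contracting in either norm exactly when it is a scalar decay plus a residual whose Lipschitz constant is at most the decay rate.

In these results, one chooses rows or columns once for the whole state space. We ask what happens when the quantifiers are exchanged: *is a system stable if every state passes one of the two tests, but not always the same one?*

The answer is no. It becomes yes, in every dimension, if $f$ is $C^1$ and the residual passes the test with less than a third of the decay rate.

**Pointwise conditions.** Markus and Yamabe asked whether a field with an equilibrium and an everywhere Hurwitz Jacobian must be globally stable [4]. It need not be. Orbits can escape even when all eigenvalues equal $-1$ at every state [5], so no spectral margin helps. Periodic orbits occur in dimension four [6] and, by recent work, in dimension three [7]. The version for maps also fails [8]. Our condition lies between a pointwise spectral condition and contraction in a fixed norm.

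**Several norms.** Contraction analysis with multiple norms has been developed for systems that switch in time [9]. There, each switch costs a norm-equivalence constant, and the time between switches must compensate for it. Alternatively, one can seek a single norm that works for all admissible Jacobians. For rows and columns this requires a residual of relative size $O(n^{-1/2})$ (Proposition 1). We use information that both approaches discard: the matrices are derivatives of one map.

Alternatives of a related kind appear in the theory of contractive families, where each pair of points is contracted by one of several maps [10], [11]. Here there is one map, and the alternative is infinitesimal.

**Contributions.**

1. **Structure theorem (Theorem 1).** Let $\phi$ be $C^1$, with Jacobian bounded by $\theta$ at each point in one of two norms with unit balls $A$ and $B$. We construct nested sets $rA+sB$ that $\phi$ enlarges by at most $3\theta$. The constant $3$ is optimal (Proposition 2).
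2. **Dimension-free stability (Theorem 2).** If in addition $\theta<1/3$, these sets are the sublevel sets of a Lyapunov function for $\dot x=-x+\phi(x)$ that decays at rate $1-3\theta$. The systems covered need not contract in any norm (Remark 2).
3. **Classification (Corollary 2).** For $C^1$ systems and a nonempty set $P$ of exponents, a state-dependent choice among the $p$-norms, $p\in P$, has a positive dimension-free stability threshold if and only if $|P|\le2$. For $|P|=2$ the threshold is strictly below $1$. We do not determine its exact value.

*Notation.* A norm on $\mathbb R^n$ with closed unit ball $A$ is written $\|\cdot\|_A$, as is its induced matrix norm. Sums of sets are Minkowski sums. The all-ones vector is $\mathbf 1$, and $\bar v$ is the mean of the entries of $v$. Smooth means $C^\infty$.

## II. Background

We normalize the decay rate by rescaling time, and study
$$\dot x=f(x)=-x+\phi(x),\qquad x\in\mathbb R^n. \tag{1}$$

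**Definition 1 (Pointwise gain).** A $C^1$ map $\phi:\mathbb R^n\to\mathbb R^n$ has *$\{A,B\}$-gain at most $\theta$* if
$$\min\bigl(\|D\phi(x)\|_A,\ \|D\phi(x)\|_B\bigr)\le\theta\qquad\text{for all }x. \tag{2}$$
For $P\subseteq[1,\infty]$, it has *$P$-gain at most $\theta$* if for each $x$ there is $p\in P$ with $\|D\phi(x)\|_p\le\theta$.

The induced $\infty$-norm is the largest absolute row sum. Thus $\|D\phi(x)\|_\infty\le\theta$ says exactly that all row discs of $Df(x)$ lie in $\{|\lambda+1|\le\theta\}$. The same holds for the $1$-norm and the column discs.

Recall the matrix measure $\mu(M)=\lim_{h\downarrow0}(\|I+hM\|-1)/h$. It is convex and bounds the real parts of the eigenvalues from above [2]. The computation behind the structure theorem of [3] is that
$$\|\gamma I+M\|_p=\gamma+\mu_p(M),\qquad p\in\{1,\infty\},$$
whenever $\gamma\ge\max_i|M_{ii}|$. Hence a Lipschitz $C^1$ field with $\min(\mu_1(Df),\mu_\infty(Df))\le-c<0$ everywhere is, after rescaling time, a system (1) with $\{1,\infty\}$-gain less than $1$.

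The following elementary fact shows how far a single norm can go.

**Proposition 1 (A common norm).** Let $\mathcal M$ be the set of $n\times n$ matrices with $\min(\|M\|_1,\|M\|_\infty)\le\theta$. If $\theta<1/\sqrt n$, then $\sup_{\mathcal M}\mu_2(M-I)<0$. If $\theta>2/(1+\sqrt n)$, then $\sup_{\mathcal M}\mu(M-I)>0$ in every norm.

*Proof.* The first claim follows from $\|M\|_2\le\sqrt n\min(\|M\|_1,\|M\|_\infty)$. For the second, $\mathcal M$ contains $\theta\mathbf 1e_1^\top$ and $\theta e_1\mathbf 1^\top$, whose average has the eigenvalue $\theta(1+\sqrt n)/2>1$. ∎

## III. Stability from two norms

To estimate $\phi(a+b)$, we would like to travel from $0$ to $a+b$, advancing along $a$ only where the $A$-bound holds and along $b$ only where the $B$-bound holds. One of the two displacements may be used up before the other. The proof tracks which one finishes first, and rests on a crossing principle like the one in the game of Hex [12].

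For the next two lemmas, assume that $\phi$ is $C^1$, that $\phi(0)=0$, and that (2) is strict at every point. The open sets
$$U_A=\{x:\|D\phi(x)\|_A<\theta\},\qquad U_B=\{x:\|D\phi(x)\|_B<\theta\}$$
then cover $\mathbb R^n$. A partition of unity gives a smooth $\chi:\mathbb R^n\to[0,1]$ with $\chi=0$ outside $U_A$ and $\chi=1$ outside $U_B$. For $r,s\ge0$, put
$$C(r,s)=rA+sB.$$
These sets are familiar from real interpolation theory [13].

**Definition 2 (Race).** Given $\hat a,a,\hat b,b\in\mathbb R^n$, let $\alpha:\mathbb R\to\mathbb R^n$ be affine on $[0,1]$ and on $[1,2]$, with
$$\alpha=0\ \text{ on }(-\infty,0],\qquad\alpha(1)=\hat a,\qquad\alpha=a\ \text{ on }[2,\infty).$$
Define $\beta$ in the same way from $\hat b$ and $b$. The *race* $(\hat a,a;\hat b,b)$ is the solution on $[0,4]$ of
$$\dot\sigma=\chi(z),\qquad\dot\tau=1-\chi(z),\qquad z=\alpha(\sigma)+\beta(\tau),\qquad\sigma(0)=\tau(0)=0.$$
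Its *lead* is $\Delta(\hat a,a;\hat b,b)=\sigma(4)-2=2-\tau(4)$.

The right-hand side is bounded and locally Lipschitz in the state and the parameters. So the solution is unique and $\Delta$ is continuous. Both clocks $\sigma$ and $\tau$ are nondecreasing.

**Lemma 1 (Cost of a race).** If $\hat a,a\in rA$ and $\hat b,b\in sB$, then $\phi(z(4))\in3\theta\,C(r,s)$.

*Proof.* The curves $X=\alpha\circ\sigma$ and $Y=\beta\circ\tau$ are Lipschitz, and
$$\phi(z(4))=\int_0^4D\phi(z)\dot X\,dt+\int_0^4D\phi(z)\dot Y\,dt.$$
When $z\notin U_A$, we have $\dot\sigma=0$ and hence $\dot X=0$. Therefore $\|D\phi(z)\dot X\|_A\le\theta\|\dot X\|_A$ almost everywhere. Since $\sigma$ is monotone,
$$\int_0^4\|\dot X\|_A\,dt\le\|\hat a\|_A+\|a-\hat a\|_A\le3r.$$
The first integral thus lies in $3\theta rA$. In the same way, the second lies in $3\theta sB$. ∎

Call $(a,b)\in rA\times sB$ a *witness at $(r,s)$* if $\phi(a+b)\notin3\theta\,C(r,s)$. For a witness, Lemma 1 gives
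$$z(4)\ne a+b\qquad\text{for all }(\hat a,\hat b)\in rA\times sB. \tag{3}$$
A race with zero lead ends at $a+b$. So $\Delta(\cdot,a;\cdot,b)$ does not vanish on the connected set $rA\times sB$, and has constant sign there. We call the witness *positive* or *negative* accordingly. Its sign is that of $\Delta(a,a;b,b)$.

**Lemma 2 (Witnesses do not cross).**

1. A positive witness has $b\ne0$. A negative witness has $a\ne0$.
2. If $r'\le r$ and $s\le s'$, there cannot be both a positive witness at $(r,s)$ and a negative witness at $(r',s')$.

*Proof.* If $b=0$ and the race $(a,a;0,0)$ has positive lead, it ends at $a+b$, contrary to (3). The negative case is symmetric.

For the second claim, suppose that $(a,b)$ and $(a',b')$ are such witnesses. Consider the races
$$R=(a',a;\,b,b),\qquad R'=(a',a';\,b,b').$$
Since $a'\in rA$, the race $R$ has positive lead and does not end at $a+b$. Since $b\in s'B$, the race $R'$ has negative lead and does not end at $a'+b'$.

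The two races have the same differential equation on $[0,1]^2$. By uniqueness, they agree until the first time $t_0\le2$ at which $\max(\sigma,\tau)=1$.

- If $\tau(t_0)=1$, then in $R$ we have $\tau(4)\ge1$ and $\sigma(4)>2$. Hence $R$ ends at $a+b$.
- If $\sigma(t_0)=1$, then in $R'$ we have $\sigma(4)\ge1$ and $\tau(4)>2$. Hence $R'$ ends at $a'+b'$.

Both cases are contradictions. ∎

Lemma 2 leaves room for a monotone curve in the $(r,s)$-quadrant that passes between the two kinds of witness. This gives the main result.

**Theorem 1 (Structure theorem for two norms).** Let $\phi:\mathbb R^n\to\mathbb R^n$ be $C^1$ with $\{A,B\}$-gain at most $\theta$, and let $c\in\mathbb R^n$. There are nondecreasing functions $r,s:[0,\infty)\to[0,\infty)$ with $r(\rho)+s(\rho)=\rho$ such that the sets $C_\rho=r(\rho)A+s(\rho)B$ satisfy
$$\phi(c+C_\rho)\subseteq\phi(c)+3\theta\,C_\rho\qquad\text{for all }\rho\ge0. \tag{4}$$

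*Proof.* Replacing $\phi$ by $\phi(c+\cdot)-\phi(c)$, we may assume $c=\phi(c)=0$. Suppose first that (2) is strict everywhere.

Let $S_+$ and $S_-$ be the sets of $(r,s)\in[0,\infty)^2$ that have a positive, respectively negative, witness. Both are relatively open. Indeed, write a witness as $(ra_0,sb_0)$ with $a_0\in A$ and $b_0\in B$. The compact set $C(r,s)$ depends continuously on $(r,s)$, and $\phi$ and $\Delta$ are continuous. So $(r'a_0,s'b_0)$ is a witness of the same sign at every nearby $(r',s')$.

Define
$$r(\rho)=\sup\Bigl(\{0\}\cup\{\min(r_1,\rho-s_1):(r_1,s_1)\in S_+\}\Bigr),\qquad s(\rho)=\rho-r(\rho).$$
The function $r$ is nondecreasing and $1$-Lipschitz, with $0\le r(\rho)\le\rho$. Therefore $s$ is nonnegative and nondecreasing. Fix $\rho$ and write $(r,s)=(r(\rho),s(\rho))$.

Suppose that $(r,s)\in S_+$. Then $s>0$ by Lemma 2(1), so $(r+\varepsilon,s-\varepsilon)\in S_+$ for some $\varepsilon>0$. This gives $r(\rho)\ge r+\varepsilon$, a contradiction.

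Suppose that $(r,s)\in S_-$. Then $r>0$, so $(r-\varepsilon,s+\varepsilon)\in S_-$ for some $\varepsilon\in(0,r)$. The definition of $r(\rho)$ gives $(r_1,s_1)\in S_+$ with $r_1>r-\varepsilon$ and $s_1<s+\varepsilon$. This contradicts Lemma 2(2).

So there is no witness at $(r,s)$, which is (4).

In general, apply this argument with $\theta+1/k$ in place of $\theta$. The resulting functions $r_k$ are $1$-Lipschitz and vanish at $0$, so a subsequence converges locally uniformly. Monotonicity and (4) pass to the limit. ∎

### A. From nested sets to a Lyapunov function

Scaling a norm does not change its induced matrix norm. We may therefore assume
$$\|y\|_B\le\|y\|_A\le\kappa\|y\|_B. \tag{5}$$
For the $1$- and $\infty$-norms, $\kappa=n$. The shape of $C_\rho$ changes with $\rho$. To obtain a decay rate independent of $\kappa$, we measure size by the product
$$\Pi(y)=\|y\|_A\|y\|_B.$$

**Theorem 2 (Dimension-free stability).** Let $\phi:\mathbb R^n\to\mathbb R^n$ be $C^1$ with $\{A,B\}$-gain at most $\theta<1/3$, and assume (5). Then $\phi$ has a unique fixed point $x^*$. Every solution of (1) satisfies
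$$\Pi(x(t)-x^*)\le\kappa\,e^{-(1-3\theta)t}\,\Pi(x(0)-x^*),\qquad t\ge0.$$
Every orbit $x_{k+1}=\phi(x_k)$ satisfies $\Pi(x_k-x^*)\le\kappa(3\theta)^k\,\Pi(x_0-x^*)$.

*Proof.* Write $m(\rho)=r(\rho)+\kappa s(\rho)$. Since $A\subseteq B\subseteq\kappa A$, any family from Theorem 1 satisfies
$$\rho A\subseteq C_\rho\subseteq m(\rho)A,\qquad\frac{m(\rho)}{\kappa}B\subseteq C_\rho\subseteq\rho B. \tag{6}$$

First take $c=0$ and $\rho\ge\|\phi(0)\|_A/(1-3\theta)$. By (4) and (6), $\phi$ maps $C_\rho$ into itself, so Brouwer's theorem gives a fixed point. Translate it to the origin, and from now on use the family based there.

The function $w(\rho)=\rho\,m(\rho)$ is a locally Lipschitz increasing bijection of $[0,\infty)$. Define
$$V(y)=\min\{\rho:y\in C_\rho\},\qquad W(y)=w(V(y)).$$
Since $C_\rho+\varepsilon A\subseteq C_{\rho+\varepsilon}$, the function $V$ is Lipschitz and $W$ is locally Lipschitz.

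The outer inclusions in (6) give $\Pi\le W$. If $\rho<V(y)$, the inner inclusions give $\|y\|_A>\rho$ and $\kappa\|y\|_B>m(\rho)$. Letting $\rho\uparrow V(y)$, we obtain
$$\Pi\le W\le\kappa\,\Pi. \tag{7}$$

Next let $0<\rho'\le\rho$, and use primes for values at $\rho'$. By (6),
$$C_\rho=C_{\rho'}+(r-r')A+(s-s')B\subseteq\Bigl(1+\frac{r-r'}{\rho'}+\frac{\kappa(s-s')}{m'}\Bigr)C_{\rho'}\subseteq\frac{w(\rho)}{w(\rho')}\,C_{\rho'}.$$
The last step uses $r-r'\le\rho-\rho'$ and $\kappa(s-s')\le m-m'$. Choosing $\rho'$ with $w(\rho')=\lambda w(\rho)$ shows that
$$W\le\lambda\,w(\rho)\quad\text{on }\lambda C_\rho,\qquad0\le\lambda\le1,$$
the cases $\lambda=0$ and $\rho=0$ being trivial.

For $0\le h\le1$ and $\rho=V(y)$, convexity and (4) give
$$y+hf(y)=(1-h)y+h\phi(y)\in\bigl(1-h(1-3\theta)\bigr)C_\rho.$$
Consequently,
$$W(y+hf(y))\le\bigl(1-h(1-3\theta)\bigr)W(y). \tag{8}$$
Taking $h=1$ and using (7) proves the claim for orbits, and hence uniqueness of the fixed point.

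Solutions of (1) exist for all time because $\|D\phi\|_A\le\kappa\theta$. Since $W$ is locally Lipschitz, letting $h\downarrow0$ in (8) bounds the upper right Dini derivative of $W(x(t))$ by $-(1-3\theta)W(x(t))$. Integrating and using (7) finishes the proof. ∎

Applying Theorem 2 to $\phi=\mathrm{id}+f/\gamma$, and using $\|y\|_2^2\le\|y\|_1\|y\|_\infty$, gives the following test.

**Corollary 1 (State-by-state Gershgorin test).** Let $f:\mathbb R^n\to\mathbb R^n$ be $C^1$ and let $0\le\ell<\gamma/3$. Suppose that at each $x$, either all row discs or all column discs of $Df(x)$ lie in $\{|\lambda+\gamma|\le\ell\}$. Then $\dot x=f(x)$ has a unique equilibrium $x^*$, and
$$\|x(t)-x^*\|_2^2\le n\,e^{-(\gamma-3\ell)t}\,\|x(0)-x^*\|_1\,\|x(0)-x^*\|_\infty .$$

**Remark 1 (Inputs).** Under the hypotheses of Theorem 2, add to (1) a continuous input with $\|u(t)\|_A\le\delta$. If $\rho\ge\delta/(1-3\theta)$, every Euler step of size at most $1$ preserves $x^*+C_\rho$, and hence so does the flow. By (6),
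$$\|x(t)-x^*\|_B\le\max\Bigl(\|x(0)-x^*\|_A,\ \frac{\delta}{1-3\theta}\Bigr).$$

## IV. Examples

Copying a scalar into $N$ coordinates is nonexpansive in the $\infty$-norm. Summing $N$ coordinates is nonexpansive in the $1$-norm. A system that copies in one region and sums in another can therefore amplify a signal while keeping a small pointwise gain.

**Lemma 3 (Gated amplifier).** Let $1\le p<q\le\infty$, $h\in\mathbb R^d$ and $0\le\nu\le\theta_0$. Suppose that

- $g:\mathbb R^d\to\mathbb R$ is smooth, bounded and $1$-Lipschitz in the $p$-norm;
- $G:\mathbb R^d\to\mathbb R$ is smooth with compact support, and $g=0$ near that support;
- $U:\mathbb R\to\mathbb R^d$ is smooth with bounded derivative, and $\|U\|_p\le\theta_0$ everywhere.

Put $\eta=N^{-(1/p+1/q)/2}$. For $y\in\mathbb R$ and $v\in\mathbb R^N$, define
$$\psi(z,y)=\bigl(h+g(z)U(y),\ \nu y+G(z)\bigr),$$
$$\phi_N(z,v)=\bigl(h+g(z)U(\bar v/\eta),\ \nu v+\eta G(z)\mathbf 1\bigr).$$
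Then $\phi_N$ has $\{p,q\}$-gain at most $\theta_0+o(1)$ as $N\to\infty$. Moreover, $\phi_N\circ E=E\circ\psi$ for the linear embedding $E(z,y)=(z,\eta y\mathbf 1)$.

*Proof.* If $z\notin\operatorname{supp}G$, the diagonal blocks of $D\phi_N$ are $U\,Dg$ and $\nu I$, each of $p$-norm at most $\theta_0$. Since $|\bar v|\le N^{-1/p}\|v\|_p$, the only other nonzero block has $p$-norm $O(N^{-1/p}/\eta)$.

If $z\in\operatorname{supp}G$, the only nonzero blocks are $\nu I$ and $\eta\mathbf 1DG$. The latter has $q$-norm $O(\eta N^{1/q})$.

Both errors are $O(N^{-(1/p-1/q)/2})$, uniformly in the state. The last identity follows by substitution. ∎

Given $\varepsilon,L>0$, we use the following *standard pair* $(g,G)$. Let $g$ be a mollification of $\min(L,(\|z\|_p-2\varepsilon)_+)$ over a $p$-ball of radius $\varepsilon$. Then
$$g(z)=0\ \text{ if }\|z\|_p\le\varepsilon,\qquad g(z)\ge\|z\|_p-3\varepsilon\ \text{ if }\|z\|_p\le L.$$
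Let $G\ge0$ be smooth and supported in $\{\|z\|_p\le\varepsilon/2\}$, with $G(0)=1$.

**Remark 2 (Stable, but contracting in no norm).** Take $d=1$, $\nu=0$, $0<\theta_0<1/3$ and a standard pair. Choose $z_1,z_2$ with $g(z_1)>0$ and $G'(z_2)>0$. Choose $U$ with $U(0)=0$ and $g(z_1)U'(0)G'(z_2)>4$. The average of $D\psi(z_1,0)$ and $D\psi(z_2,0)$ then has an eigenvalue greater than $1$, and so does the corresponding average for $\phi_N$. Thus $\sup_x\mu(Df(x))>0$ in every norm, although Theorem 2 applies for large $N$.

### A. The constant 3

**Proposition 2 (Optimality in the structure theorem).** The number $3$ in (4) cannot be replaced by any smaller constant independent of $n$, even for smooth maps and the $1$- and $\infty$-norms.

*Proof.* Let $0<K<3$, and choose $\varepsilon\in(0,1/6)$ with $K<3-6\varepsilon$. Apply Lemma 3 with $(p,q)=(1,\infty)$, $d=1$, $h=\nu=0$ and $\theta_0=1$, so that $\eta=N^{-1/2}$. Use the standard pair with $L=2$, translated to be centered at $z=1$. Take $U$ with $U(0)=-1$ and $U=1$ on $[1/4,\infty)$. Choose $N\ge144$ so large that the gain bound $\theta_N$ satisfies $K\theta_N<3-6\varepsilon$.

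Suppose that $\phi_N(C)\subseteq\phi_N(0)+K\theta_NC$ for some $C=C(r,s)$ with $r+s=1$. On $C$ we have $|z|\le1$ and $|\bar v|\le1/N+s$.

The point $(1,0)$ lies in $C$ and its image has $\bar v=\eta$, while $\phi_N(0)=(-g(0),0)$. Hence $\eta\le3(1/N+s)$, which gives $s\ge\eta/4$.

The point $(-1,s\mathbf 1)$ also lies in $C$. The first coordinate of $\phi_N(-1,s\mathbf 1)-\phi_N(0)$ is $g(-1)+g(0)\ge3-6\varepsilon>K\theta_N$, a contradiction. ∎

### B. Oscillation under row-or-column dominance

In the next two examples, $y$ serves as a timer. It is recharged whenever $z$ visits the origin, and its subsequent decay steers $z$ back there.

**Theorem 3 (A margin is necessary).** Let $1\le p<q\le\infty$.

1. For every $\theta>1/2$, there is a smooth map, in some dimension, with $\{p,q\}$-gain at most $\theta$ and a periodic orbit that is not a fixed point.
2. There is a smooth $\phi$, in some dimension, with $\{p,q\}$-gain at most $0.99$ for which (1) has a nonconstant periodic solution.

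*Proof.* By Lemma 3, it suffices to construct the orbits for $\psi$, with $\theta_0$ below the required gain.

*Maps.* Choose $1/2<\lambda<\theta_0<\min(\theta,1)$. Set $z_0=0$ and $z_{j+1}=-1+\lambda z_j$, stopping at the first index $k$ with $\lambda|z_k|\ge1$. This index exists because $\lambda/(1-\lambda)>1$. Close the cycle by setting $z_{k+1}=0$. For $1\le j\le k$,
$$|z_j|\ge1,\qquad|z_{j+1}+1|\le\lambda|z_j|.$$
For a standard pair with $L=\max_j|z_j|$ and small $\varepsilon$, the numbers $u_j=(z_{j+1}+1)/g(z_j)$ therefore satisfy $|u_j|\le\theta_0$.

Take $h=-1$ and $\nu=1/2$. The recursion $y_{j+1}=y_j/2+G(z_j)$ has a periodic solution with $y_j=2^{1-j}/(1-2^{-k-1})$ for $1\le j\le k+1$. These values are distinct, so there is an admissible $U$ with $U(y_j)=u_j$ for $1\le j\le k$. Since $g(z_0)=0$, the points $(z_j,y_j)$ form a periodic orbit of $\psi$.

*Flows.* Identify $\mathbb R^2$ with $\mathbb C$. Multiplication by $i$ preserves the $p$-norm. Let $\lambda=0.98$. We build a closed curve from three arcs of
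$$\dot\zeta=-\zeta-1+M\zeta.$$

On the first arc $M=\lambda$. The equilibrium is $-50$, so $\zeta$ travels along the real axis from $-1/2$ to $-45$ in finite time.

On the second arc $M=i\lambda$ and $\zeta(0)=-45$. Then
$$\operatorname{Im}\zeta(t)=-45e^{-t}\sin\lambda t-J(t),$$
$$J(t)=\int_0^te^{-\xi}\sin\lambda\xi\,d\xi=\frac{\lambda-e^{-t}(\sin\lambda t+\lambda\cos\lambda t)}{1+\lambda^2}.$$
The lobes of the integrand alternate in sign and decrease in area, so $J(t)>0$ for $t>0$. Thus $\operatorname{Im}\zeta<0$ on $(0,\pi/\lambda]$. At $t_*=5\pi/(4\lambda)$ we have $0.018<e^{-t_*}<0.019$, and so $\operatorname{Im}\zeta(t_*)>0.57-0.52>0$.

End the arc at the first positive zero $t_1<t_*$ of $\operatorname{Im}\zeta$. There, $\lambda\operatorname{Re}\zeta=\operatorname{Im}\dot\zeta\ge0$. If $\zeta(t_1)=0$, then $\operatorname{Im}\zeta(t_*)=-J(t_*-t_1)<0$, which is false. So $\zeta(t_1)$ is real and positive.

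On the third arc $M=0$, and $\zeta$ decreases along the real axis to $-1/2$.

Repeat the three arcs with period $T$. The resulting curve is Lipschitz. It vanishes once per period, in the interior of the third arc.

Let $z$ be a mollification of $\zeta$ over a time window $[-\delta,\delta]$. Then $e=\dot z+z+1$ is the mollification of $M\zeta$. Let $I$ be the time interval of the third arc, shortened by $\delta$ at both ends. For small $\delta$, the following hold modulo $T$.

- On $I$, we have $e=0$, and $z$ is real, strictly decreasing and passes through $0$.
- Off $I$, we have $\|z\|_p\ge c$ and $\|e\|_p\le\lambda\|z\|_p+O(\delta)$, with $c>0$ independent of $\delta$.

Choose $\delta$ small, and then a standard pair with $L=\max\|z\|_p$ and $\varepsilon<c/3$ small, so that $\|e\|_p\le0.985\,g(z)$ off $I$. Set $u=e/g(z)$ off $I$ and $u=0$ on $I$. This function is smooth, because $g(z)>0$ near the endpoints of $I$.

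The times with $\|z\|_p\le\varepsilon/2$ form one closed interval per period, interior to $I$. Shift time so that this interval is $[T_1,T]$. Within one period, $u$ then has compact support in $(0,T_1)$. The function
$$y(t)=\int_0^\infty e^{-\xi}G(z(t-\xi))\,d\xi$$
is positive and periodic, and solves $\dot y=-y+G(z)$. On $[0,T_1]$ it equals $y(0)e^{-t}$.

Define $U(y(0)e^{-t})=u(t)$ for $0<t<T_1$, and $U=0$ elsewhere. Then $U$ is smooth and compactly supported, with $\|U\|_p\le0.985$. We have $g(z)U(y)=e$ on $(0,T_1)$ by construction, and both sides vanish on $[T_1,T]$. Hence $(z,y)$ is a nonconstant periodic solution of $\dot x=-x+\psi(x)$, with $h=(-1,0)$, $\nu=0$ and $\theta_0=0.985$. ∎

For $(p,q)=(1,\infty)$, the second example is a smooth Lipschitz field with a periodic orbit and
$$\min\bigl(\mu_1(Df(x)),\ \mu_\infty(Df(x))\bigr)\le-0.01\qquad\text{for all }x.$$
This gives the negative answer announced in the introduction.

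## V. Discussion: why two norms, and why $C^1$?

The race uses both restrictions. With two clocks, the lead is a real number and has a sign. With a continuous Jacobian, the regions $U_A$ and $U_B$ are open and admit a partition of unity. Neither restriction can be traded for a smaller dimension-free gain.

**Theorem 4 (No threshold otherwise).** Let $\theta>0$. In each of the following cases there is a map $\phi$, in some dimension, for which (1) has a nonconstant periodic solution.

1. Given $1\le p_1<p_2<p_3\le\infty$, the map is smooth with $\{p_1,p_2,p_3\}$-gain at most $\theta$.
2. Given $1\le p<q\le\infty$, the map is continuous and piecewise affine with finitely many pieces, and $\min(\|D\phi\|_p,\|D\phi\|_q)\le\theta$ on the interior of each piece.

*Proof.* We use a continuous version of the Boolean rule $x_i\mapsto x_{i-1}\wedge\neg x_{i+1}$ on three nodes. This rule, due to Araújo and Feix, was studied by Baumeler and Wolf as a process without causal order [14].

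*A three-node oscillator.* Let $\varepsilon=0.01$. Choose $\mathrm{lo},\mathrm{hi}:\mathbb R\to[0,1]$ such that

- $\mathrm{lo}=1$ on $(-\infty,\varepsilon]$ and $\mathrm{lo}=0$ on $[2\varepsilon,\infty)$;
- $\mathrm{hi}=0$ on $(-\infty,3\varepsilon]$ and $\mathrm{hi}=1$ on $[4\varepsilon,\infty)$.

Indices are modulo $3$. In case 1, take these functions smooth and set $F_i(x)=\mathrm{hi}(x_{i-1})\,\mathrm{lo}(x_{i+1})$. In case 2, take them piecewise affine and set $F_i(x)=\min(\mathrm{hi}(x_{i-1}),\mathrm{lo}(x_{i+1}))$.

We have $x_{i-1}\ge3\varepsilon$ on the support of $F_i$, and $x_{i-1}\le2\varepsilon$ on that of $F_{i+1}$. So the three supports are disjoint. Therefore $DF$ has at most one nonzero row, and its diagonal is zero. In case 2 it has at most one nonzero entry on each piece.

For $a\in[1/4,1]$, start $\dot x=-x+F(x)$ at $(a,4\varepsilon^2/a,2\varepsilon)$ and put $T=\log(a/(2\varepsilon))$. On $[0,T]$ the solution has
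$$x_1=ae^{-t}\ge2\varepsilon,\qquad x_3=2\varepsilon e^{-t}\le2\varepsilon,\qquad F_1=F_3=0.$$
Also, $F_2=1$ for $\log2\le t\le T-\log2$. The continuous function $R(a)=x_2(T)$ therefore satisfies
$$\tfrac12-\frac{4\varepsilon}{a}=\int_{\log2}^{T-\log2}e^{t-T}dt\le R(a)<1.$$
Thus $R(1/4)>1/4$ and $R(1)<1$, so $R(a)=a$ for some $a$. For this value, $x(T)=(2\varepsilon,a,4\varepsilon^2/a)$ is the cyclic shift of $x(0)$. The system commutes with that shift, so the solution is nonconstant and $3T$-periodic.

*Reducing the gain.* In case 2, put $p_1=p$ and $p_3=q$, and choose any $p_2$ between them. Pick $c_1,c_2$ with
$$1/p_1>c_1>1/p_2>c_2>1/p_3.$$
Replace node $i$ by a block $v_i\in\mathbb R^{N_i}$, where
$$(N_1,N_2,N_3)=(1,N,N^2),\qquad(\eta_1,\eta_2,\eta_3)=(1,N^{-c_1},N^{-c_1-c_2}),$$
and define
$$\phi_i(v)=\eta_i\,F_i(\bar v_1/\eta_1,\ \bar v_2/\eta_2,\ \bar v_3/\eta_3)\,\mathbf 1.$$
The periodic solution lifts to $v_i=\eta_ix_i\mathbf 1$.

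For an exponent $\varpi\in[1,\infty]$, write $\omega_i=\eta_iN_i^{1/\varpi}$. The $(i,j)$ block of $D\phi$ has $\varpi$-norm $|\partial_jF_i|\,\omega_i/\omega_j$, and
$$\omega_2/\omega_1=N^{1/\varpi-c_1},\qquad\omega_3/\omega_2=N^{1/\varpi-c_2}.$$

For $\varpi=p_i$, we have $\omega_i/\omega_j\to0$ for both $j\ne i$ as $N\to\infty$. In case 1, use the $p_i$-norm wherever row $i$ of $DF$ is nonzero.

Likewise, $\omega_i/\omega_j\to0$ for all $i<j$ when $\varpi=p_1$, and for all $i>j$ when $\varpi=p_3$. In case 2, use $p_1$ or $p_3$ according to whether the nonzero entry lies above or below the diagonal.

The derivatives of $F$ are bounded, so in both cases the gain is at most $\theta$ for large $N$. ∎

For a nonempty $P\subseteq[1,\infty]$, let $\theta^*(P)$ be the supremum of those $\theta\ge0$ such that, in every dimension, every $C^1$ system (1) with $P$-gain at most $\theta$ has a globally asymptotically stable equilibrium.

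**Corollary 2 (Classification).**
$$\theta^*(P)=1\ \text{ if }|P|=1,\qquad\tfrac13\le\theta^*(P)\le0.99\ \text{ if }|P|=2,\qquad\theta^*(P)=0\ \text{ if }|P|\ge3.$$

*Proof.* For one norm, $\theta<1$ gives ordinary contraction [2], while $\phi=\mathrm{id}$ makes every state an equilibrium. The other cases follow from Theorems 2, 3 and 4. ∎

These results bear on neural parameterizations such as those in [3]. A bound on the Jacobian in one fixed norm works equally well for smooth and for piecewise affine activations. A state-by-state bound does not. With $C^1$ activations, a row-or-column gain $\theta<1/3$ certifies stability in any dimension. The piecewise affine maps in Theorem 4 are networks with absolute-value activation, so for that activation no positive gain bound, checked piece by piece, does the same.

## VI. Conclusion

A $C^1$ system $\dot x=-x+\phi(x)$ can be certified with two norms, chosen state by state, provided that the gain is at most some $\theta<1/3$. The certificate is a nested family of Minkowski sums of the two balls, and the constant $3$ in its construction is optimal. Row-or-column dominance alone does not imply stability. For three distinct $p$-norms, or for two with piecewise affine maps, no positive dimension-free gain bound does.

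The exact two-norm stability thresholds remain open, since stability may persist after these invariant sets cease to exist. For any two distinct $p$-norms, the threshold lies in $[1/3,1/2]$ for maps and in $[1/3,0.99]$ for flows. The least dimension in which a row-or-column dominant field can oscillate is also open.
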